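# A short proof of He's convergence theorems for the split equilibrium problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of He's weak and strong convergence theorems for the split equilibrium problem in real Hilbert spaces. As in the original theorems, the problem is assumed solvable, the bi-functions satisfy the usual monotonicity, convexity and semicontinuity conditions, the regularization parameters stay away from zero, and the step size is restricted by the norm of the linear operator. One inequality, obtained from monotonicity in a single line, supplies both the descent estimate and the identification of limit points. The proof needs no nonexpansiveness of resolvents, no norm estimate for a change of parameter, and no appeal to Opial's condition or the demiclosedness principle. Solvability of the regularized subproblems is also proved.

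**MSC:** 47J25; 47H05; 65K10

**Keywords:** split equilibrium problem; monotone bi-function; shrinking projection method; weak and strong convergence

## 1 Introduction

We write $\mathbb N=\{1,2,\dots\}$, and $\mathbb R$ for the real line. For a bi-function $F:D\times D\to\mathbb R$, put

$$\mathrm{EP}(F)=\{p\in D: F(p,y)\ge 0 \text{ for all } y\in D\}.$$

Let $C$ and $K$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be a bounded linear operator with adjoint $B$. Given $f_1,\dots,f_k:C\times C\to\mathbb R$ and $g:K\times K\to\mathbb R$, the *split equilibrium problem* (SEP) asks for a point of

$$\Omega=\Big\{p\in\bigcap_{i=1}^k\mathrm{EP}(f_i): Ap\in \mathrm{EP}(g)\Big\}. \tag{1.1}$$

This notation is fixed for the whole paper.

**Example 1.1** If all the bi-functions vanish, then $\Omega=C\cap A^{-1}(K)$, and the SEP is the split feasibility problem.

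He [1, Theorems 3.1 and 3.2] gave one weakly and one strongly convergent algorithm for the SEP. The hypotheses are conditions (A1)–(A4) below, $\Omega\ne\emptyset$, regularization parameters with $\liminf r_n>0$, and a step size $0<\mu<1/\|B\|^2$. The proofs quote the existence of resolvents [2] and their firm nonexpansiveness [3]. They then establish a norm estimate between resolvents with different parameters, which is combined with Opial's condition to identify weak limits. Hieu [4] and Dinh, Son and Anh [5] use the same tools for extragradient variants.

There are other routes to results of this kind. Byrne, Censor, Gibali and Reich [6] treat a closely related iteration by averaged operators and the Krasnosel'skiĭ–Mann–Opial theorem, with a constant resolvent parameter. Varying parameters fit the theory of operator sequences [7, 8]. There one first verifies a limit property, called weak regularity or condition (Z), and then carries it through each operation in the algorithm. One can also identify limits by passing to the limit in the bi-function, using weak lower semicontinuity and then (A3), as in [3, 9].

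Our proof starts from the fact that the regularized subproblems must be solvable for the algorithms to be defined at all. We use this solvability once more, *at the weak limit point*. Comparing the iterates with that one solution identifies the limit in a line, and the same comparison at a point of $\Omega$ gives descent. Both theorems then follow from a common lemma. They are proved in full, with the wider range $0<\mu<2/\|B\|^2$.

The ingredients are classical, and the contribution is the shorter route through them. The comparison adapts the easy half of Minty's theorem [10], which says that a monotone operator $M$ with $I+M$ surjective is maximal. The uniqueness argument for weak limits goes back to Opial [11]. The shrinking projection method and its analysis are due to Takahashi, Takeuchi and Kubota [12], and treating weak and strong convergence together is in the spirit of [13]. The bound $2/\|B\|^2$ is known from [14, 6]. For a different algorithm, [4] already contains the estimate (2.7), the half-space description of the shrinking sets, and the Cauchy and nearest-point arguments that we use for Theorem 3.2.

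## 2 Preliminaries

Let $D$ be a nonempty closed convex subset of a real Hilbert space $H$. Norm convergence is written $\to$ and weak convergence $\rightharpoonup$. We use only the following textbook material:

- the elementary properties of weak convergence, including weak compactness of bounded closed convex sets;
- the existence of a continuous affine minorant of a lower semicontinuous convex function $D\to\mathbb R$;
- the metric projection $P_D$, which satisfies $\langle x-P_Dx,P_Dx-v\rangle\ge0$ for $x\in H$ and $v\in D$, and hence

$$\|x-P_Dx\|^2+\|P_Dx-v\|^2\le\|x-v\|^2. \tag{2.1}$$

The conditions imposed in [1] on a bi-function $F:D\times D\to\mathbb R$ are that, for all $x,y,z\in D$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

For $r>0$ and $x\in H$, consider the set

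$$T_r^F(x)=\Big\{u\in D: F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0\ \text{ for all } y\in D\Big\}. \tag{2.2}$$

We never need to know that it is a singleton. Directly from the definition,

$$p\in T_1^F(p)\iff p\in\mathrm{EP}(F). \tag{2.3}$$

The first lemma makes the algorithms well defined. It is due to Blum and Oettli [2] and is quoted without proof in [1, 4, 5]. For completeness we prove it by the classical finite intersection argument and Minty's segment argument. The finite step uses the familiar device of minimizing the sum of squared constraint violations.

**Lemma 2.1** *If $F$ satisfies (A1)–(A4), then $T_r^F(x)\neq\emptyset$ for all $r>0$ and $x\in H$.*

*Proof* Replacing $F$ by $rF$, we may take $r=1$. For $y\in D$ put

$$h_y(z)=F(y,z)+\langle z-y,z-x\rangle,\qquad D_y=\{z\in D:h_y(z)\le0\}.$$

By (A4), $D_y$ is closed and convex. It is bounded because $F(y,\cdot)$ has a continuous affine minorant. Thus it is weakly compact.

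Given $y_1,\dots,y_m\in D$, write $h_j=h_{y_j}$. Let $z$ minimize the lower semicontinuous function $\phi=\sum_j\max\{h_j,0\}^2$ on the compact set $\operatorname{conv}\{y_1,\dots,y_m\}$, and put $\lambda_j=\max\{h_j(z),0\}$. Suppose that $\sigma=\sum_j\lambda_j>0$, and let $v=\sigma^{-1}\sum_j\lambda_jy_j$. By (A4) and (A2),

$$\sum_j\lambda_jh_j(v)=\sum_j\lambda_jF(y_j,v)\le\frac1\sigma\sum_{j,l}\lambda_j\lambda_lF(y_j,y_l)\le0 .$$

For $t\in[0,1]$, convexity gives

$$\phi(z+t(v-z))\le\sum_j\max\{(1-t)h_j(z)+th_j(v),0\}^2 .$$

At $t=0$ the right side equals $\phi(z)$ and has derivative $2\sum_j\lambda_jh_j(v)-2\sum_j\lambda_j^2<0$. This contradicts minimality. Hence $\sigma=0$, that is, $z\in\bigcap_jD_{y_j}$. By weak compactness there is a point $u\in\bigcap_{y\in D}D_y$.

Fix $y\in D$ and let $u_t=u+t(y-u)$ for $0<t<1$. The relation $u\in D_{u_t}$ says that $F(u_t,u)\le t\langle y-u,u-x\rangle$. So (A1) and (A4) give

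$$0=F(u_t,u_t)\le tF(u_t,y)+(1-t)\,t\,\langle y-u,u-x\rangle .$$

Divide by $t$ and let $t\downarrow0$. By (A3), $u\in T_1^F(x)$. □

The convergence proof proper begins here.

**Lemma 2.2** *Let $F$ satisfy (A1)–(A4).*

*(a) If $u\in T_r^F(x)$ and $p\in\mathrm{EP}(F)$, then $\langle x-u,u-p\rangle\ge0$.*

*(b) If $u_n\in T_{r_n}^F(x_n)$, $\inf_n r_n>0$, $x_n-u_n\to0$ and $x_n\rightharpoonup p$, then $p\in\mathrm{EP}(F)$.*

*Proof* Let $x,p\in H$, $u\in T_r^F(x)$ and $v\in T_1^F(p)$. Take $y=v$ in the inequality defining $u$, take $y=u$ in the one defining $v$, and add. By (A2),

$$\langle p-v,u-v\rangle\le\frac1r\langle x-u,u-v\rangle. \tag{2.4}$$

For (a), take $v=p$, as (2.3) allows.

For (b), choose $v\in T_1^F(p)$ by Lemma 2.1 and apply (2.4) to $x_n,u_n,r_n$. Since $u_n\rightharpoonup p$, the left side tends to $\|p-v\|^2$. Since $\{u_n\}$ is bounded, the right side tends to $0$. Thus $p=v\in T_1^F(p)$, and (2.3) applies. □

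Starting from a point $x_n\in C$, both algorithms compute

$$\begin{cases}
u_n^i\in T_{r_n}^{f_i}(x_n),\quad i=1,\dots,k,\\[2pt]
\tau_n=\dfrac1k\displaystyle\sum_{i=1}^k u_n^i,\\[2pt]
w_n\in T_{r_n}^{g}(A\tau_n),\\[2pt]
y_n=P_C\big(\tau_n+\mu B(w_n-A\tau_n)\big).
\end{cases} \tag{2.5}$$

They differ only in the choice of $x_{n+1}$, which plays no role in the next lemma.

**Lemma 2.3** *Let $f_1,\dots,f_k,g$ satisfy (A1)–(A4), let $\mu>0$ with $\mu\|B\|^2<2$, and let $p\in\Omega$. For arbitrary $x_n\in C$ and $r_n>0$, the points in (2.5) have the following properties.*

*(a) $\|y_n-p\|\le\|\tau_n-p\|\le\|x_n-p\|$ for each $n$.*

*(b) Suppose that $\|x_n-p\|^2-\|y_n-p\|^2\to0$. Then $u_n^i-x_n\to0$ for each $i$, and $w_n-Ax_n\to0$. If moreover $x_{n_j}\rightharpoonup q$ along a subsequence with $\inf_j r_{n_j}>0$, then $q\in\Omega$.*

*Proof* Expand $\|(x_n-u_n^i)+(u_n^i-p)\|^2$. The cross term is nonnegative by Lemma 2.2(a), so convexity of $\|\cdot\|^2$ gives

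$$\|\tau_n-p\|^2\le\frac1k\sum_i\|u_n^i-p\|^2\le\|x_n-p\|^2-\frac1k\sum_i\|x_n-u_n^i\|^2. \tag{2.6}$$

Put $e_n=A\tau_n-w_n$. Lemma 2.2(a), applied to $g$, gives

$$\langle Be_n,\tau_n-p\rangle=\|e_n\|^2+\langle e_n,w_n-Ap\rangle\ge\|e_n\|^2.$$

Hence, by (2.1),

$$\|y_n-p\|^2\le\|\tau_n-p-\mu Be_n\|^2\le\|\tau_n-p\|^2-\mu\big(2-\mu\|B\|^2\big)\|e_n\|^2. \tag{2.7}$$

This proves (a).

Under the hypothesis of (b), adding (2.6) and (2.7) shows that $u_n^i-x_n\to0$ and $e_n\to0$. Therefore $\tau_n-x_n\to0$ and $w_n-Ax_n\to0$. Along the given subsequence we have $A\tau_{n_j}\rightharpoonup Aq$. Lemma 2.2(b), applied to the pairs $(x_{n_j},u^i_{n_j})$ and $(A\tau_{n_j},w_{n_j})$, yields $q\in\mathrm{EP}(f_i)$ for each $i$ and $Aq\in\mathrm{EP}(g)$. □

## 3 Main results

We now obtain both theorems for the problem (1.1) from Lemma 2.3.

**Theorem 3.1** (Weak convergence theorem) *Let $f_1,\dots,f_k,g$ satisfy (A1)–(A4), and assume $\Omega\ne\emptyset$. Let $\mu>0$ with $\mu\|B\|^2<2$, and let $r_n>0$ with $\liminf_{n\to\infty}r_n>0$. Choose $x_1\in C$ and iterate (2.5) with*

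$$x_{n+1}=y_n,\qquad n\in\mathbb N. \tag{3.1}$$

*Then there is $p\in\Omega$ such that $x_n\rightharpoonup p$, $u_n^i\rightharpoonup p$ for each $i$, and $w_n\rightharpoonup Ap\in\mathrm{EP}(g)$.*

*Proof* By Lemma 2.3(a), $\|x_n-p\|$ is nonincreasing, hence convergent, for every $p\in\Omega$. So $\{x_n\}$ is bounded and the hypothesis of Lemma 2.3(b) holds. As $\inf_n r_n>0$, every weak subsequential limit of $\{x_n\}$ lies in $\Omega$.

If $p$ and $q$ are two such limits, then

$$2\langle x_n,p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$$

converges. Evaluating its limit along the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, so $p=q$. Thus $x_n\rightharpoonup p\in\Omega$. The other assertions follow from $u_n^i-x_n\to0$ and $w_n-Ax_n\to0$. □

**Theorem 3.2** (Strong convergence theorem) *Let $f_1,\dots,f_k,g$ satisfy (A1)–(A4), and assume $\Omega\ne\emptyset$. Let $\mu>0$ with $\mu\|B\|^2<2$, and let $r_n>0$ with $\limsup_{n\to\infty}r_n>0$. Choose $x_1\in C_1=C$ and iterate (2.5) with*

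$$\begin{cases}
C_{n+1}=\{v\in C_n:\|y_n-v\|\le\|\tau_n-v\|\le\|x_n-v\|\},\\[2pt]
x_{n+1}=P_{C_{n+1}}(x_1),\qquad n\in\mathbb N.
\end{cases} \tag{3.2}$$

*Then the iteration is well defined, and there is $x^*\in\Omega$ such that $x_n\to x^*$, $u_n^i\to x^*$ for each $i$, and $w_n\to Ax^*\in\mathrm{EP}(g)$. The point $x^*$ minimizes the distance to $x_1$ over $\Omega$.*

*Proof* An inequality $\|a-v\|\le\|b-v\|$ is equivalent to $2\langle b-a,v\rangle\le\|b\|^2-\|a\|^2$, which is affine in $v$. By induction and Lemma 2.3(a), each $C_n$ is therefore closed and convex and contains $\Omega$. So the iteration is well defined.

Put $d_n=\|x_n-x_1\|$. Since $x_n=P_{C_n}(x_1)$, we have $d_n\le\|p-x_1\|$ for every $p\in\Omega$. For $m\ge n$ we have $x_m\in C_n$, so (2.1) gives

$$\|x_m-x_n\|^2\le d_m^2-d_n^2 .$$

Thus $\{d_n\}$ is nondecreasing and bounded, and $\{x_n\}$ is a Cauchy sequence. Let $x^*$ be its limit.

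Because $x_{n+1}\in C_{n+1}$, we have $\|y_n-x_{n+1}\|\le\|x_n-x_{n+1}\|\to0$. Hence $y_n\to x^*$ as well, and the hypothesis of Lemma 2.3(b) holds. That lemma gives $u_n^i\to x^*$ and $w_n\to Ax^*$. Applied to a subsequence with $\inf_j r_{n_j}>0$, it also gives $x^*\in\Omega$. Finally, $\|x^*-x_1\|=\lim d_n\le\|p-x_1\|$ for every $p\in\Omega$. □

**Remark 3.1** Written out through (2.2) and (2.5), our two iterations are exactly algorithms (3.1) and (3.17) of [1]. Conditions (A1)–(A4) are the standing assumption of Section 3 there, and the parameter conditions there imply ours. So Theorems 3.1 and 3.2 of [1] follow in full. Its Corollaries 3.1–3.6 are the cases in which $k=1$, or $C=H_1$ and $K=H_2$, or both.

**Remark 3.2** Inequality (2.4) replaces the resolvent properties of [1, Lemma 2.2], the two-parameter estimate of [1, Lemma 2.5], and the separate arguments that identify the limit in the two theorems of [1]. We do not have to show that the solution sets are closed or convex. Nor do we have to check that a weak limit $q$ satisfies $q\in C$ and $Aq\in K$, since this is part of the conclusion of Lemma 2.2(b).

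**Remark 3.3** Conditions (A1), (A3) and (A4) enter only through Lemma 2.1. Both theorems therefore remain true if (A1)–(A4) are replaced by (A2) together with nonemptiness of all the sets (2.2).

**Example 3.1** The constant $2$ cannot be increased in either theorem. Take $H_1=H_2=C=\mathbb R$, $K=\{0\}$, $A=I$, $k=1$, $f_1=0$, $g=0$ and $x_1=1$. Then $\Omega=\{0\}$, $\tau_n=x_n$, $w_n=0$ and $y_n=(1-\mu)x_n$. For $\mu\ge2$, iteration (3.1) diverges. For $\mu>2$, iteration (3.2) gives $C_2=(-\infty,1-\mu/2]$, which lies at positive distance from $\Omega$.

## 4 Conclusion

Once the regularized subproblems are known to be solvable, the convergence analysis of He's algorithms needs only one further fact about the bi-functions, namely (2.4). At a solution it gives descent, and at a weak limit point it shows that the point is a solution.

**References**

1. He, Z: The split equilibrium problem and its convergence algorithms. J. Inequal. Appl. **2012**, 162 (2012)
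2. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123-145 (1994)
3. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117-136 (2005)
4. Hieu, DV: Parallel extragradient-proximal methods for split equilibrium problems. Math. Model. Anal. **21**, 478-501 (2016). arXiv:1511.02474
5. Dinh, BV, Son, DX, Anh, TV: Extragradient algorithms for split equilibrium problem and nonexpansive mapping. arXiv:1508.04914 (2015)
6. Byrne, C, Censor, Y, Gibali, A, Reich, S: The split common null point problem. J. Nonlinear Convex Anal. **13**, 759-775 (2012). arXiv:1108.5953
7. Cegielski, A, Reich, S, Zalas, R: Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. arXiv:1812.07450 (2018)
8. Aoyama, K, Kimura, Y, Kohsaka, F: Strong convergence theorems for strongly relatively nonexpansive sequences and applications. arXiv:1202.1628 (2012)
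9. Takahashi, S, Takahashi, W: Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces. J. Math. Anal. Appl. **331**, 506-515 (2007)
10. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341-346 (1962)
11. Opial, Z: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591-597 (1967)
12. Takahashi, W, Takeuchi, Y, Kubota, R: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276-286 (2008)
13. Bauschke, HH, Combettes, PL: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248-264 (2001)
14. Byrne, C: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441-453 (2002)
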